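# Pairwise Priorities in Single-Machine Scheduling with Exponential Processing Times and General Stochastic Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one machine, independent exponential processing times, and non-negative, non-decreasing stochastic cost functions that are independent of the processing times. Call job $i$ steeper than job $j$ if its cost multiplied by its rate $\lambda_i$ has the larger expected increments, given what has been observed. If all jobs are comparable, sequencing by steepness is known to be optimal. We ask what the comparison of two jobs is worth when the other jobs are arbitrary, and find the exact worst-case factor lost by requiring $i$ to precede $j$. With preemption, the factor is 1 if $\lambda_i\le\lambda_j$ and $\lambda_i/(\lambda_i-\lambda_j)$ otherwise. For fixed sequences the condition on the rates is reversed: the factor is 1 if $\lambda_i\ge\lambda_j$ and $1+\lambda_i/\lambda_j$ otherwise. For non-preemptive dynamic policies that may observe the costs, it is 1 for equal rates and $\max(\lambda_i,\lambda_j)/|\lambda_i-\lambda_j|$ otherwise. The main tool is a coupling in which processing the longer of two jobs first imitates any other treatment of the pair.

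**Key words:** Dominance rules, Exponential processing times, Preemption, Single machine, Stochastic cost functions

## 1. Introduction

A single machine must process $n$ jobs, all present at time zero. Job $k$ needs an exponential time $p_k$ with rate $\lambda_k$, and these times are independent. We seek a policy $\pi$ that minimizes

$$\mathrm{ETC}(\pi)=\mathrm E\Big[\sum_{k=1}^n f_k(C_k)\Big],\tag{1.1}$$

where

- $C_k$ is the completion time of job $k$ under $\pi$;
- $f_k$ is a measurable stochastic process with non-negative, non-decreasing paths and finite means $m_k(t)=\mathrm E f_k(t)$;
- the processes $f_k$ belong to a random *environment* that is independent of the processing times, and a filtration $(\mathcal G_t)$, possibly trivial, describes what the scheduler has seen of it by time $t$.

At each moment a *policy* processes one unfinished job or idles. Its decision is a measurable function of the observed environment, the past completions and a private random seed. It makes finitely many changes in bounded time and finishes all jobs almost surely. A policy is *non-preemptive* if it never interrupts a job. A *sequence* processes the jobs in a fixed order without idling. We say that $i$ *precedes* $j$ if, almost surely, $j$ is not processed before $i$ is finished.

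DEFINITION. *Put $g_k=\lambda_kf_k$. Job $i$ is steeper than job $j$ if $D=g_i-g_j$ satisfies*

$$\mathrm E[D(t)-D(s)\mid\mathcal G_s]\ge0\qquad\text{for all } s<t.\tag{1.2}$$

When nothing is observed, (1.2) says that $\lambda_im_i-\lambda_jm_j$ is non-decreasing. Cai and Zhou (2005) proved that if this relation ranks all the jobs, then the ranking is an optimal sequence. Their theorem extends results of Derman et al. (1978) and Pinedo (1983, 2002). Its proof interchanges adjacent jobs, so it does not order a comparable pair that is separated by incomparable jobs. Such jobs are common. For example, under the weighted number of tardy jobs, two jobs with different deterministic due dates are never comparable.

We therefore ask: *if $i$ is steeper than $j$ and the other jobs are arbitrary, how much can be lost by requiring that $i$ precede $j$?* The closest earlier work is as follows.

Emmons (1969) gave rules for non-adjacent pairs in the deterministic total tardiness problem. Bansal et al. (2017) studied when a preference between adjacent deterministic jobs extends to non-adjacent ones, for the objective $\sum w_kC_k^\beta$. They showed that it always does if the preferred job is the shorter one.

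Weiss and Pinedo (1980) and Kämpke (1987, 1989) gave conditions for a priority list to be optimal for exponential jobs on parallel machines.

Chang et al. (1992) proved that the $c\mu$ rule is optimal on parallel machines with preemption when it agrees with the longest expected processing time first (LEPT) rule. Chang and Righter (1994) gave a coupling proof for LEPT under agreeability conditions, for a wider family of distributions. The hypothesis of our Theorem 1 is a pairwise form of this agreement. Those results assume it of all the jobs, whereas we assume nothing about the jobs outside the pair.

Van Mieghem (1995), Li et al. (2025) and Gurushankar et al. (2026) studied queues with time-varying holding costs, for which the optimal preemptive policy is unknown in general. Li et al. show that jobs of one class, which share a rate, should be served in order of arrival. This corresponds to the equal-rate case of our question.

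Fix a class of policies and the rates $\lambda_i,\lambda_j$. For an instance in which $i$ is steeper than $j$, divide the infimum of (1.1) over the policies in the class in which $i$ precedes $j$ by the infimum over the whole class. The *price* of the precedence is the supremum of this ratio over all instances whose optimum is positive and finite. We determine it in every case:

| Class of policies | $\lambda_i<\lambda_j$ | $\lambda_i=\lambda_j$ | $\lambda_i>\lambda_j$ |
|---|---|---|---|
| All policies (Theorems 1, 2) | $1$ | $1$ | $\lambda_i/(\lambda_i-\lambda_j)$ |
| Non-preemptive (Theorem 3) | $\lambda_j/(\lambda_j-\lambda_i)$ | $1$ | $\lambda_i/(\lambda_i-\lambda_j)$ |
| Sequences (Theorem 4) | $1+\lambda_i/\lambda_j$ | $1$ | $1$ |

All the lower bounds use the weighted number of tardy jobs. The one for $\lambda_j/(\lambda_j-\lambda_i)$ uses random weights that the scheduler observes, and the others use deterministic costs.

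Thus preemption reverses the usual dominance rule. The steeper job can safely go first when it is the *longer* one. When it is 1% faster than the other job, putting it first can multiply the optimal cost by a factor arbitrarily close to 101. This happens with three jobs, even if the steeper job has the same due date as the other and a far larger weight.

We also show that all the free preemptive precedences can be imposed together, and we find the exact preemptive price of making one job wait for any set of steeper jobs. Section 2 contains the proofs, Section 3 gives two applications, and Section 4 concludes.

## 2. Main results

Let $x_k(t)$ be the indicator that job $k$ is being processed at time $t$, and let $S_k$ be the time at which it starts. Write $p(F)=\sum_{k\in F}p_k$.

Replacing every $f_k(t)$ by $f_k(t\wedge T)$ preserves (1.2), and the cost of each policy increases to (1.1) as $T\to\infty$. The policies that we construct for upper bounds do not depend on $T$. In proving upper bounds we therefore assume that the costs are constant after some time $T$, which makes all expectations finite.

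The first lemma is a standard consequence of the lack of memory.

LEMMA 1. *Under any policy, $C_k$ has a density given the environment. For every non-negative measurable process $\phi$ determined by the environment,*

$$\mathrm E\,\phi(C_k)=\lambda_k\,\mathrm E\int_0^\infty\phi(t)x_k(t)\,dt.\tag{2.1}$$

*Moreover, $\Pr(C_k>t+u)\ge e^{-\lambda_ku}\Pr(C_k>t)$ for $t,u\ge0$.*

*Proof.* Condition on the environment, the seed and the other processing times. Let $\bar x$ be the function $x_k$ in the run with $p_k=\infty$, and put $A(t)=\int_0^t\bar x$. The actual run agrees with this one until $C_k$, so $\Pr(C_k>t)=e^{-\lambda_kA(t)}$. Hence $C_k$ has density $\lambda_k\bar x(t)e^{-\lambda_kA(t)}=\lambda_k\mathrm E\,x_k(t)$. The last assertion follows from $A(t+u)\le A(t)+u$. □

Since $f_i=(D+g_j)/\lambda_i$, equation (2.1) gives

$$\mathrm E[f_i(C_i)+f_j(C_j)]=\frac{\mathrm E D(C_i)}{\lambda_i}+\mathrm E\int_0^\infty g_j(t)\,[x_i(t)+x_j(t)]\,dt.\tag{2.2}$$

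Let $\mathcal H_t$ be generated by $\mathcal G_t$ together with all processing times and seeds.

LEMMA 2. *Let $i$ be steeper than $j$, and let $\sigma\le\tau$ be finite stopping times of $(\mathcal H_t)$. Suppose that each of them is either zero or has a density given the environment. Then $\mathrm ED(\sigma)\le\mathrm ED(\tau)$.*

*Proof.* By independence, (1.2) also holds with $\mathcal H_s$ in place of $\mathcal G_s$. Round $\sigma$ and $\tau$ up to points $\sigma_r,\tau_r$ of the grid $t_l=l2^{-r}$. Then

$$\mathrm E[D(\tau_r)-D(\sigma_r)]=\sum_l\mathrm E\big[(D(t_{l+1})-D(t_l))\,I_{\{\sigma\le t_l<\tau\}}\big]\ge0,$$

where only finitely many terms are non-zero. Each path of $D$ has at most countably many discontinuities, so a time with a conditional density is almost surely a continuity point. Dominated convergence as $r\to\infty$ completes the proof. □

The next lemma is the main tool. It uses a fictitious clock, as in uniformization (Lippman, 1975). It also uses the fact that an exponential time is a faster exponential time followed, with a suitable probability, by a fresh copy of itself. This identity underlies the canonical phase-type forms of Cumani (1982). We need a version that survives arbitrary adaptive switching between two jobs.

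LEMMA 3. *Let $\lambda_i\le\lambda_j$. For every policy $\pi$ there is a policy $\pi'$ in which $i$ precedes $j$, and which can be coupled with $\pi$ in the same environment so that the following hold. Primes refer to $\pi'$.*

*(a) $x_k'=x_k$ for $k\ne i,j$, and $x_i'+x_j'=x_i+x_j$.*

*(b) $S_i'=\min(S_i,S_j)$, $\ S_j'\ge S_j$, $\ C_i'\le C_i$ and $C_j'=\max(C_i,C_j)$.*

*(c) $C_i$ and $C_i'$ are stopping times of the filtration $(\mathcal H_t)$ of $\pi'$.*

*If $\lambda_i=\lambda_j$, then $C_i'=\min(C_i,C_j)$, and $\pi'$ is non-preemptive whenever $\pi$ is.*

*Proof.* Write $a=\lambda_i$ and $b=\lambda_j$. Policy $\pi'$ privately draws an exponential variable $Z$ of rate $b-a$, with $Z=\infty$ if $a=b$. It runs an internal copy of $\pi$, and it idles when the copy idles. It obeys the copy's requests for jobs other than $i$ and $j$, and reports their completions truthfully. When the copy requests $i$ or $j$, it processes $i$ if $i$ is unfinished, and $j$ otherwise.

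Two reports about the pair are made to the copy.

1. The first is made when the real job $i$ finishes, or when the total time for which the copy has requested $j$ reaches $Z$, whichever happens first. The copy is told that the job it is currently requesting has finished.
2. The second is made when the real job $j$ finishes. The copy is told that the other job of the pair has finished.

We show that the copy's run has the law of a genuine run of $\pi$. Condition on the environment, the seed of $\pi$ and all $p_k$ with $k\ne i,j$. Until it sees a completion in the pair, $\pi$ now behaves deterministically. Let $\alpha(u)$ and $\beta(u)$ be the amounts of processing that it has requested for $i$ and for $j$ when their sum reaches $u$. These are defined for all $u\ge0$, because $\pi$ finishes its jobs almost surely. Their derivatives are piecewise constant, take the values 0 and 1, and sum to 1.

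Let $U$ be the processing given to the pair up to its first completion, and let $W$ be the further processing up to its second. The whole run is determined by $(U,W)$, since $\alpha'(U)$ tells which job finished first.

In a genuine run, $\Pr(U>u)=\Phi(u):=e^{-a\alpha(u)-b\beta(u)}$. By lack of memory, $(U,W)$ has density

$$\Phi(u)\,\big[\alpha'(u)\,a\cdot be^{-bw}+\beta'(u)\,b\cdot ae^{-aw}\big].\tag{2.3}$$

In the copy's run,

$$\Pr(U>u)=\Pr(p_i>u,\ Z>\beta(u))=e^{-au-(b-a)\beta(u)}=\Phi(u).$$

Where $\alpha'(u)=1$, only the real job $i$ can cause the first report. It does so at rate $a$, and then $W=p_j$. This gives the first term of (2.3).

Where $\beta'(u)=1$, the real job $i$ causes the report at rate $a$, and again $W=p_j$. The clock causes it at rate $b-a$, and then $W$ is the sum of independent exponential times with rates $a$ and $b$. For $a<b$ the two contributions add up to

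$$a\cdot be^{-bw}+(b-a)\,\frac{ab}{b-a}\,\big(e^{-aw}-e^{-bw}\big)=ab\,e^{-aw}.$$

For $a=b$ the second contribution is absent and the total is the same. This gives the second term of (2.3). We may therefore take the copy's run as the coupled run of $\pi$.

Properties (a) and (c) hold by construction, as do the two equalities in (b). If the first report concerns $i$, then $C_i'=C_i$. Otherwise $C_i'\le C_j'=C_i$. When the real job $j$ starts, the copy either requests $j$ or has already been told that $j$ is finished, so $S_j'\ge S_j$.

If $a=b$, the first report is made at time $C_i'$. If $\pi$ is also non-preemptive, then $\pi'$ simply processes $i$ in the first of the pair's two intervals and $j$ in the second. □

Write $i\prec j$ if $i$ is steeper than $j$ and $\lambda_i\le\lambda_j$. Among jobs for which this holds in both directions, keep only the relations given by some fixed order. Then $\prec$ is a strict partial order.

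THEOREM 1. *For every policy $\pi$ there is a policy $\pi'$, with $\mathrm{ETC}(\pi')\le\mathrm{ETC}(\pi)$, in which $i$ precedes $j$ for all pairs $i\prec j$.*

*Proof.* First apply Lemma 3 to one pair $i\prec j$. By (a), neither the costs of the other jobs nor the integral in (2.2) changes. By (b), (c) and Lemmas 1 and 2, we have $\mathrm ED(C_i')\le\mathrm ED(C_i)$. Hence the total cost does not increase.

Now number the jobs so that $i\prec j$ implies $i<j$, and treat the pairs $i\prec j$ in non-increasing order of $j-i$. We check that treating $(i,j)$ preserves every precedence established earlier. This is clear for pairs disjoint from $\{i,j\}$. There are four other cases.

- For a pair $(h,j)$, we have $C_h\le S_j\le S_j'$.
- For a pair $(i,l)$, we have $C_i'\le C_i\le S_l$.
- For a pair $(h,i)$, transitivity gives $h\prec j$. The pair $(h,j)$ has already been treated, since $j-h>j-i$. Thus $C_h\le\min(S_i,S_j)=S_i'$.
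- For a pair $(j,l)$, the pair $(i,l)$ has already been treated for the same reason. Thus $C_j'=\max(C_i,C_j)\le S_l$.

After the last step, all the precedences hold. □

COROLLARY TO THEOREM 1. *Suppose that the jobs can be partitioned into $q$ chains of $\prec$. Then nothing is lost by restricting attention to policies that choose only among the first unfinished jobs of the chains. Under these policies, the set of finished jobs takes at most $(1+n/q)^q$ values.*

*Proof.* Chains of sizes $n_1,\dots,n_q$ allow $\prod_r(1+n_r)\le(1+n/q)^q$ sets. □

*Remark 1.* The argument for a single pair uses only that $p_i$ and $p_j$ are exponential and independent of everything else. The other jobs may have arbitrary distributions and release dates.

We turn to the case in which the steeper job is the faster one. We need three elementary facts about sums of exponential times.

Let $Q$ be a sum of independent exponential variables whose smallest rate $\lambda$ occurs $r$ times. Then, for some $c>0$,

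$$\Pr(Q>t)\sim c\,t^{r-1}e^{-\lambda t}\quad(t\to\infty),\qquad \Pr(Q>t-y)\le e^{\lambda y}\Pr(Q>t)\quad(y\ge0).\tag{2.4}$$

If $Y\ge0$ is independent of $Q$ and $\mathrm Ee^{\lambda Y}<\infty$, dominated convergence gives

$$\Pr(Q+Y>t)/\Pr(Q>t)\longrightarrow\mathrm Ee^{\lambda Y}\qquad(t\to\infty).\tag{2.5}$$

Finally, if $X$ is exponential with rate $\lambda$ and independent of $Y$, then the density of $X+Y$ at $x$ is

$$\mathrm E\big[\lambda e^{-\lambda(x-Y)}I_{\{Y\le x\}}\big]\le\mathrm E\big[e^{\lambda Y}\big]\,\lambda e^{-\lambda x}.\tag{2.6}$$

Suppose that a policy is run with $X+Y$ in place of the processing time $X$, where $Y$ is independent of everything else. By (2.6), the mean of any non-negative functional of the run grows by a factor of at most $\mathrm Ee^{\lambda Y}$. Almost sure properties of the run are retained.

LEMMA 4. *Let $h$ be a job, and let $F$ be a set of jobs with rates larger than $\lambda_h$. For every policy $\pi$ there is a policy $\pi'$ in which all jobs of $F$ precede $h$ and*

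$$\mathrm{ETC}(\pi')\le\mathrm{ETC}(\pi)\prod_{i\in F}\frac{\lambda_i}{\lambda_i-\lambda_h}.$$

*Every precedence of $\pi$ between jobs outside $F$ is retained, and $\pi'$ is non-preemptive if $\pi$ is.*

*Proof.* For each $i\in F$, add a dummy job $i^*$ with rate $\lambda_i$ and zero cost. Run a copy of $\pi$. When it requests $h$, process the dummies in a fixed order and then $h$, and report only the completion of $h$. The copy sees $p_h+Y$ in place of $p_h$, where $Y$ is the total length of the dummies. By (2.6), the cost grows by a factor of at most $\mathrm Ee^{\lambda_hY}$, which is the stated product.

Now apply Lemma 3 to each pair $(i,i^*)$ in turn. The two rates are equal, so the new completion time of $i$ is $\min(C_i,C_{i^*})\le S_h$, and no other real job moves. The cost does not increase, because $f_i$ is non-decreasing. Finally, replace the processing of dummies by idle time, drawing their lengths privately. □

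THEOREM 2. *Let $I$ be a set of jobs, each steeper than a job $j\notin I$. Put*

$$\lambda_*=\min_{k\in I\cup\{j\}}\lambda_k,\qquad F=\{i\in I:\lambda_i>\lambda_j\},\qquad R=\prod_{i\in F}\frac{\lambda_i}{\lambda_i-\lambda_*}.$$

*(a) For every policy $\pi$ there is a policy of cost at most $R\cdot\mathrm{ETC}(\pi)$ in which all jobs of $I$ precede $j$.*

*(b) For no choice of rates can $R$ be replaced by a smaller number. This remains true for the weighted number of tardy jobs with deterministic due dates and only one job outside $I\cup\{j\}$. The jobs of $I\cup\{j\}$ may be given a common due date and any prescribed positive weights with $\lambda_iw_i\ge\lambda_jw_j$.*

*In particular, for a pair with $\lambda_i>\lambda_j$ the price is $\lambda_i/(\lambda_i-\lambda_j)$.*

*Proof.* Let $L=(I\setminus F)\cup\{j\}$.

(a) By Theorem 1, with ties broken so that $j$ comes last, we may assume that all jobs of $I\setminus F$ precede $j$. Choose $h\in L$ with $\lambda_h=\lambda_*$, and apply Lemma 4 to $h$ and $F$. Either $h=j$ or $h$ precedes $j$, so all of $I$ now precedes $j$.

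(b) We may assume that $F\ne\emptyset$. Scale the weights so that $w_j=1$, and let $w$ be the total weight of $I\cup\{j\}$. Give these jobs the due date $T+u$. Add a job 0 with rate $\lambda_*$, due date $T$ and weight $e^{-\lambda_ju}$. Put $Q=p(L)+p_0$.

Suppose that all of $I$ precedes $j$. On the event $Q+p(F)>T$, job $j$ or job 0 is unfinished at time $T$. By the last assertion of Lemma 1, the cost is at least

$$e^{-\lambda_ju}\big[\Pr(C_j>T)+\Pr(C_0>T)\big]\ge e^{-\lambda_ju}\Pr(Q+p(F)>T).\tag{2.7}$$

Compare the following policy. It processes $L$, then job 0 for as long as that job is unfinished and the time is below $T$, then $F$, and finally any remainder of job 0.

Job 0 is late exactly when $Q>T$. A job of $I\cup\{j\}$ can be late only if $p(L)>T$ or $\min(Q,T)+p(F)>T+u$. The latter event implies $p(F)>u$ and $Q>T-(p(F)-u)$. Choose $\theta$ with $\lambda_j<\theta<\min_{i\in F}\lambda_i$. By (2.4), that event has probability at most

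$$\Pr(Q>T)\,\mathrm E\big[e^{\lambda_*(p(F)-u)}I_{\{p(F)>u\}}\big]\le\Pr(Q>T)\,e^{-\theta u}\,\mathrm Ee^{\theta p(F)}.$$

The policy therefore costs at most

$$e^{-\lambda_ju}\Pr(Q>T)\Big[1+w\,e^{-(\theta-\lambda_j)u}\,\mathrm Ee^{\theta p(F)}\Big]+w\Pr(p(L)>T).\tag{2.8}$$

The smallest rate $\lambda_*$ occurs once more in $Q$ than in $p(L)$. Hence $\Pr(p(L)>T)=o(\Pr(Q>T))$ by (2.4). Let $T\to\infty$, and then $u\to\infty$. By (2.5), the ratio of (2.7) to (2.8) tends to $\mathrm Ee^{\lambda_*p(F)}=R$. □

*Remark 2.* In this example, job $j$ is too variable to be left until time $T$, while the faster jobs fit safely into $[T,T+u]$. It pays to remove the main uncertainty first and hold the predictable jobs in reserve. Theorem 2 also shows that a preemptive rule that always lets a steeper job go first has no bounded performance ratio, even on three jobs.

THEOREM 3. *Among non-preemptive policies, the price is $1$ if $\lambda_i=\lambda_j$, and it is $\max(\lambda_i,\lambda_j)/|\lambda_i-\lambda_j|$ otherwise. If $\lambda_i>\lambda_j$, it is approached by three-job instances with deterministic costs.*

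*Proof.* Write $a=\lambda_i$ and $b=\lambda_j$. For $a=b$, the first paragraph of the proof of Theorem 1 applies, since Lemma 3 then introduces no preemption.

*Case 1: $a>b$.* The upper bound is Lemma 4 with $h=j$ and $F=\{i\}$.

For the lower bound, give $i$ and $j$ weight 1 and due date $d$. Add a job 0 with rate $b$, due date $T$ and weight $w=\sqrt d\,e^{-bd}$. Consider the policy that starts with $j$, and continues with $0,i$ if $p_j\le T$ and with $i,0$ otherwise. Job $i$ or $j$ is late only if $p_j+p_i>d$ or $T+p_0+p_i>d$. For fixed $T$ and $d\to\infty$, the cost is therefore

$$w\Pr(p_j+p_0>T)+O(e^{-bd})=w\,[\Pr(p_j+p_0>T)+o(1)].$$

Now suppose that $i$ precedes $j$, and let $A$ be the event that job 0 starts before $j$. This event is decided before either job is processed, so it is independent of $(p_0,p_j)$. On $A$ we have $C_j\ge p_0+p_j$. For large $d$, the expected cost of $j$ is thus at least

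$$\Pr(A)(1+bd)e^{-bd}\ge w\Pr(A).$$

Outside $A$ we have $C_0\ge p_i+p_j+p_0$. The total cost is therefore at least $w\Pr(p_i+p_j+p_0>T)$. Let $d\to\infty$, and then $T\to\infty$. By (2.5), the ratio of the two costs tends to $\mathrm Ee^{bp_i}=a/(a-b)$.

*Case 2: $a<b$.* Given a non-preemptive policy $\pi$, let $\pi'$ run a copy of it with two changes. When the copy requests $j$, policy $\pi'$ idles for a private exponential time of rate $b$, and then reports a completion, at time $C^*$ say. When the copy requests $i$, it processes $i$ and then $j$, and reports only the second completion. Then $\pi'$ is non-preemptive, and $i$ precedes $j$.

By (2.1), $\mathrm{ETC}(\pi)$ is the mean of the non-negative functional $\sum_{k\ne i}f_k(C_k)+\int g_ix_i\,dt$. The copy sees $p_i+p_j$ in place of $p_i$, so (2.6) gives

$$\mathrm E\Big[\sum_{k\ne i,j}f_k(C_k')+f_j(C^*)+\int_0^\infty g_i\,(x_i'+x_j')\,dt\Big]\le\frac b{b-a}\,\mathrm{ETC}(\pi).\tag{2.9}$$

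By (2.1), the integral has mean

$$\mathrm Ef_i(C_i')+\mathrm Ef_j(C_j')+\mathrm ED(C_j')/b.$$

Lemma 2 gives $\mathrm ED(C_j')\ge\mathrm ED(0)\ge-b\,\mathrm Ef_j(0)\ge-b\,\mathrm Ef_j(C^*)$. So the left side of (2.9) is at least $\mathrm{ETC}(\pi')$, which proves the upper bound.

For the lower bound, add a job 0 of rate $a$. Give $i$, $j$ and 0 the due date $\tau+s$ and the weights $b/a$, 1 and 1, respectively. Then $g_i=g_j$. Add also $N$ standby jobs of rate $b$. One of them, $K$, is chosen uniformly at random and revealed at time $\tau$. It has due date $H$ and weight $2e^{aH}$, and the other standby jobs have weight zero. Put $Q=p_K+p_i+p_0$.

Consider the policy that processes $j$, waits until time $\tau$ if necessary, and then processes $K$, $i$, 0 and the remaining jobs. Since $a<b$, the expected cost of $K$ tends to zero as $H\to\infty$, uniformly in $N$. The other jobs cost at most

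$$(2+b/a)\,e^{-b\tau}+(b/a)\Pr(p_K+p_i>s)+\Pr(Q>s).\tag{2.10}$$

Now suppose that $i$ precedes $j$. For $k\in\{i,0\}$, let $A_k$ be the event that $k$ starts before $K$. It is independent of $p_k$, and it implies $C_K\ge p_k$. The expected cost of $K$ is thus at least

$$2\max\{\Pr(A_i),\Pr(A_0)\}\ge\Pr(A_i\cup A_0).$$

Let $B$ be the event that $K$ starts before time $\tau$. By (2.1), the expected number of standby jobs started before $\tau$ is at most $1+b\tau$. The set of these jobs is independent of $K$, so $\Pr(B)\le(1+b\tau)/N$.

Outside $A_i\cup A_0\cup B$, the later of $j$ and 0 finishes no earlier than $\tau+Q+p_j$. The total cost is therefore at least

$$\Pr(Q+p_j>s)-(1+b\tau)/N.\tag{2.11}$$

Let $H,N\to\infty$, then $\tau\to\infty$, and then $s\to\infty$. The smallest rate $a$ occurs twice in $Q$ and once in $p_K+p_i$. By (2.4) and (2.5), the ratio of (2.11) to (2.10) tends to $\mathrm Ee^{ap_j}=b/(b-a)$. □

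For comparison we finally treat sequences, the setting of Cai and Zhou (2005). In Case 1 below we use the two rearrangements that Bansal et al. (2017, Theorem 1) use for deterministic jobs.

THEOREM 4. *Among sequences, the price is $1$ if $\lambda_i\ge\lambda_j$ and $1+\lambda_i/\lambda_j$ otherwise.*

*Proof.* Only the means matter for a sequence, so we may assume that $f_k=m_k$ and that $D$ is non-decreasing. Write $a=\lambda_i$ and $b=\lambda_j$. Consider a sequence $(A,j,B,i,B')$, where $A$, $B$ and $B'$ are blocks of jobs.

*Case 1: $a\ge b$.* Use $(A,i,B,j,B')$ with probability $b/a$, and $(A,i,j,B,B')$ otherwise. We have

$$\frac{a}{a+z}\Big[\frac ba+\Big(1-\frac ba\Big)\frac b{b+z}\Big]=\frac b{b+z}.$$

By this identity of Laplace transforms, the completion time of every job other than $i$ and $j$ keeps its distribution.

Let $P$ be the sum of all processing times. By (2.1), the integral in (2.2) has mean

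$$\mathrm E\int_0^Pg_j(t)\,dt-\sum_{k\ne i,j}\mathrm Eg_j(C_k)/\lambda_k,$$

which is therefore unchanged. Job $i$ finishes earlier than before, so $\mathrm ED(C_i)$ does not increase. The random choice is thus no worse than the original sequence, and hence one of its two outcomes is no worse.

*Case 2: $a<b$.* Use $(A,B,i,j,B')$. Job $j$ now finishes at the former time $C_i$, and no other job is delayed. By steepness,

$$m_j(C_i)-m_j(C_j)\le\frac ab\,[m_i(C_i)-m_i(C_j)]\le\frac ab\,m_i(C_i).$$

This proves the upper bound.

For the lower bound, give $i$ and $j$ the due date $d$ and the weights $1/a$ and $1/b$. Put $w=1/a+1/b$. Add a block $B$ of $N$ jobs, each with rate $b$, due date $T$ and weight $we^{aT}$. As $T\to\infty$, the sequence $(j,B,i)$ costs at most $e^{-bd}/b+1/a+o(1)$.

Take any non-preemptive policy in which $i$ precedes $j$, and let $A_i$ be the event that $i$ starts before some job of $B$. It is independent of $p_i$, so the jobs of $B$ cost at least $w\Pr(A_i)$. Outside $A_i$, both $i$ and $j$ finish after time $p(B)$. The total cost is therefore at least $w\Pr(p(B)>d)$. Let $T$, $N$ and $d$ tend to infinity, in this order. The ratio of the two bounds tends to $aw=1+a/b$. □

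*Remark 3.* The last lower bound holds for all non-preemptive policies and uses deterministic costs. Together with Theorem 3, it shows that for these policies the precedence is always free only when the rates are equal, even if nothing is observed.

## 3. Examples of applications

The first example has weights that vary randomly in time. In the second, the cost is attached to a group of jobs.

EXAMPLE 1. A workshop serves $q$ customers. Market conditions follow an observed continuous-time Markov chain $Z_t$ with $M$ states. Customer $r$ charges $\gamma_r(Z_t)>0$ per unit time for each unit of expected work that is still outstanding. A job $k$ of this customer therefore has cost

$$f_k(t)=\lambda_k^{-1}\int_0^t\gamma_r(Z_s)\,ds.$$

Jobs of different customers need not be comparable, in which case the theorem of Cai and Zhou does not apply. However, all jobs of one customer have the same process $g_k$, so they form a chain of $\prec$.

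By Theorem 1, a preemptive scheduler should process each customer's jobs in order of *longest* expected processing time. It only remains to choose which customer to serve. This is a Markov decision process with at most $M(1+n/q)^q$ states, in place of $M2^n$. For rational data and fixed $q$, it can be solved in polynomial time by linear programming (see Puterman, 1994).

If the workshop must announce a sequence in advance, it should process each customer's jobs in order of *shortest* expected processing time. To see this, take two jobs of one customer that violate this order and have no job of that customer between them. Case 1 of Theorem 4 removes this inversion at no cost and creates no other inversion within any customer. Repeating the step removes them all.

EXAMPLE 2. A laboratory tests several components of one assembly, along with unrelated work, and may interrupt its tests. The assembly is delivered when its last test ends. Suppose that the criterion depends only on this delivery time, the schedule of the other work and the environment. It need not be additive or monotone. It could, for instance, be the probability that the total loss exceeds a budget.

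Order the components by increasing rate, and apply Lemma 3 to all their pairs in the order used for Theorem 1. No step changes the schedule of the other work or the set of times devoted to the assembly. Hence testing the components in LEPT order reproduces the joint distribution of these quantities under any policy. It loses nothing, for every such criterion.

The opposite order does not have this property. In the proof of Theorem 2(b), take $I=\{i\}$ and charge one unit if either $i$ or $j$ is late. The estimates (2.7) and (2.8) still hold. Testing the faster component $i$ first can therefore lose a factor arbitrarily close to $\lambda_i/(\lambda_i-\lambda_j)$.

## 4. Concluding remarks

When steepness ranks all the jobs, it determines an optimal sequence without any further condition on the rates. We have shown that its value for a single pair depends on both the rates and the class of policies. The steeper job can always go first in a sequence if it is the faster one, and under preemption if it is the slower one. Under non-preemptive dynamic control this is guaranteed only for equal rates. In the remaining cases, the table in Section 1 gives the exact worst-case loss.

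Two questions remain open. For non-preemptive policies with $\lambda_i<\lambda_j$ and no observation of the costs, we know only that the price lies between $1+\lambda_i/\lambda_j$ and $\lambda_j/(\lambda_j-\lambda_i)$. Also, Theorem 2 gives the price of making one job wait for any set of steeper jobs, but not the price of imposing a whole steepness chain with arbitrary rates.
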